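# The Price of State-Dependent Costs in Constrained Stochastic Submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much harder constrained stochastic submodular maximization becomes when the cost of an item depends on its state. Tang (2021) gives an $\Omega(\beta\gamma)$-approximation under an inner budget $C$ and an outer constraint that has a monotone $(\beta,\gamma)$-balanced contention resolution scheme. We ask whether it is enough that the problem be approximable with fixed costs. It is not. We construct outer constraints that admit a constant approximation for every monotone submodular objective and all fixed costs, but for which two-state costs limit every algorithm making pseudo-polynomially many queries to a ratio of $O(1/\sqrt{\log C})$. The same examples show that Tang's linear dependence on $\gamma$ is optimal. For explicitly given constraints, the ratio $(\log C)^{-1/2+\epsilon}$ is unattainable in polynomial time unless $\mathrm{NP}=\mathrm{RP}$. Conversely, for every outer constraint, an $\alpha$-approximation for fixed costs yields an $\Omega(\alpha^2/\sqrt{\log C})$-approximation for state-dependent costs.

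## 1. Introduction

This paper examines the limits of the model of Tang (2021). Items have independent random states, and selecting an item reveals its state, which determines its contribution and its cost. A policy must keep its realized cost within a budget $C$ (the *inner* constraint) and its selected set within a downward-closed family (the *outer* constraint). If the outer constraint has a monotone $(\beta,\gamma)$-balanced contention resolution scheme (CRS), Tang obtains the ratio
$$(1-\min\{2\beta,1/2\})\,\gamma\,\big(1-e^{-\min\{\beta,1/4\}}-o(1)\big),$$
which is about $0.11\gamma$ for $\beta\ge 1/4$.

Some hypothesis on the outer constraint is needed, since the problem must at least be approximable when costs are fixed. The strongest possible extension of Tang's theorem would assume only this and lose a further constant factor. We show that the loss is instead $\Theta(\sqrt{\log C})$. There are three results.

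**A query lower bound.** We give outer constraints for which polynomially many queries suffice to optimize linear functions exactly, and to approximate every monotone submodular function within $1/22$ under any additional knapsack constraint. With two-state costs, no algorithm making $\mathrm{poly}(n,C)$ queries beats $(2+o(1))/\sqrt{\log C}$. More generally, the constraints can be chosen to have a monotone $(1,\gamma)$-balanced CRS while no such algorithm beats $(1+o(1))\gamma$ (Theorem 1).

**A computational lower bound.** A version without oracles has polynomial-time algorithms for the same fixed-cost tasks. For this version, the ratio $(\log C)^{-1/2+\epsilon}$ is impossible unless $\mathrm{NP}=\mathrm{RP}$ (Theorem 2).

**A matching algorithm.** For any outer constraint, $O(\log(nC))$ calls to a fixed-cost $\alpha$-approximation give the ratio $\Omega(\alpha^2/\sqrt{\log C})$ against the optimal adaptive policy. No CRS is required (Theorem 3).

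Hiding a valuable feasible set is easy. The difficulty is to keep the constraint tractable for *every* submodular objective. We add simple feasible sets, called decoys, such that each objective either gives some decoy a large value or narrows the hidden set down to a short list. State-dependent costs then make all decoys nearly worthless.

*Related works.* Fukunaga et al. (2019) introduced the problem without an outer constraint. Yang et al. (2022) give a pseudo-polynomial $(1-e^{-1/2})/2$-approximation that also handles partition constraints. These papers and Tang (2021) use the CRS framework of Chekuri et al. (2014). We know of no earlier superconstant separation between fixed and state-dependent costs in this model.

The closest reductions concern correlated orienteering with linear rewards. Gupta et al. (2015) and Alemán Espinosa and Swamy (2024) treat one cost scale at a time and lose a factor logarithmic in the budget. The latter paper also obtains a doubly logarithmic factor in quasi-polynomial time, using the structure of paths. In our model, treating one scale at a time loses $O(\log C)$, and Theorem 3 improves this quadratically. Widely separated cost scales appear in the adaptivity gap examples of Bansal and Nagarajan (2015) and of Alemán Espinosa and Swamy. Those examples bound non-adaptive policies, whereas our bounds apply to adaptive ones. Our use of truncated costs follows Dean et al. (2008) and Gupta et al. (2011). Other borrowed tools are credited where they appear.

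## 2. Preliminaries and Problem Formulation

**Items and states.** Logarithms are to base 2. Let $I$ be a set of $n$ items. The realization $\Phi\in[B]^I$ has independent coordinates with known distributions. In state $s$, item $e$ has a nonnegative integer cost $c_e(s)$. As in Tang (2021), this cost is nondecreasing in $s$. We write $\Phi_S$ for the vector that equals $\Phi$ on $S$ and is zero elsewhere.

**Utility.** The utility $f:\{0,\dots,B\}^I\to\mathbb R_+$ is monotone, has $f(\mathbf 0)=0$, and is lattice submodular: $f(u\vee s\mathbf 1_e)-f(u)$ is nonincreasing in $u$. Hence $\overline f(S)=\mathbb E[f(\Phi_S)]$ is a monotone submodular set function. We assume value access to $\overline f$. For a set function $g$, put $g(S\mid R)=g(S\cup R)-g(R)$. For weights $w$, put $w(S)=\sum_{e\in S}w(e)$.

**Policies.** A policy is *feasible* if, in every realization, its total cost is at most the integer $C\ge2$ and its selected set lies in the downward-closed family $\mathcal I^{out}$. Its expected utility is $f_{avg}(\pi)$, and $\mathrm{OPT}$ is the maximum over feasible policies. Call $D_e=C-c_e(B)$ the *deadline* of $e$. The inner constraint says exactly that $e$ may be selected only when the cost spent so far is at most $D_e$. We discard items that cannot be selected on their own.

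A *monotone $(1,\gamma)$-balanced CRS* takes a set $R$, sampled independently from a point of $\mathrm{conv}\{\mathbf 1_S:S\in\mathcal I^{out}\}$, and returns a subset in $\mathcal I^{out}$. Each item, given that it is in $R$, survives with probability at least $\gamma$, and enlarging $R$ never increases its chance of survival.

**Definition 1.** An *$\alpha$-solver* for $\mathcal I^{out}$ is a deterministic procedure whose input is a monotone submodular $g$ with $g(\emptyset)=0$, given by a value oracle, and weights $w\ge0$. It returns an $\alpha$-approximate solution of
$$\max\{g(S): S\in\mathcal I^{out},\ w(S)\le1\}.$$

**Definition 2.** A class of outer constraints is *tractable* if it has polynomial-time algorithms for membership and for exact linear optimization, and a polynomial-time $\frac1{22}$-solver. It is *query-tractable* if these tasks take polynomially many value and membership queries, with no limit on other computation.

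A solver handles the case $B=1$ of our problem. By the next lemma, it also gives an $\alpha/2$-approximation whenever the costs do not depend on the states. The lemma is due to Bradac et al. (2019), and we include their argument in our notation.

**Lemma 1.** If $S$ is the random set selected by $\pi$, then $f_{avg}(\pi)\le2\,\mathbb E[\overline f(S)]$.

*Proof:* Let $\Phi'$ be an independent copy of $\Phi$. Suppose that $P$ has been selected and $e$ is next. The increase in $f(\Phi_P\vee\Phi'_P)$ is at most the sum of the marginal values of the states $\Phi(e)$ and $\Phi'(e)$ at $\Phi_P\vee\Phi'_P$. These two marginals have the same conditional expectation, and the second is at most the increase in $f(\Phi'_P)$. Summing over the steps gives $\mathbb E f(\Phi_S)\le\mathbb E f(\Phi_S\vee\Phi'_S)\le2\,\mathbb E f(\Phi'_S)=2\,\mathbb E\overline f(S)$. $\Box$

## 3. Outer Constraints That Are Easy under Fixed Costs

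### 3.1 Constraint Design

Fix positive integers $q,r,d,m,\Delta$ and a prime power $p$ with
$$q\le rd,\qquad(\Delta+1)d\le r<q,\qquad\binom{m+\Delta}{m}\ge q,\qquad p\ge q^4.\tag{1}$$
In particular, $r^2\ge q$. The items are $I=[q]\times\mathbb F_p^m$, so $n=qp^m$. We use the following terms.

- *Row* $i$ is $\{i\}\times\mathbb F_p^m$.
- The *column* of an affine line $\Lambda\subseteq\mathbb F_p^m$ is $[q]\times\Lambda$. There are at most $n$ directions, and the columns of any one direction partition $I$.
- A *decoy* is a set covered by at most $r$ rows, or by at most $d$ columns of one direction.
- A *transversal* is a set with exactly one item in each row.
- A set is *thin* if it contains at most a $q/p$ fraction of each row. Every transversal is thin.

**Definition 3.** A *code* is an indexed family of transversals, called codewords. For a thin set $W$, let $\mathrm{List}(W)$ consist of the codewords with at least $r$ items in $W$. The code is *recoverable* if $|\mathrm{List}(W)|\le n$ for every thin $W$.

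Take a recoverable code and declare some of its codewords *active*. The outer constraint is
$$\mathcal I^{out}=\{\text{decoys}\}\cup\{\text{subsets of active codewords}\}.\tag{2}$$
In this section, algorithms may call two subroutines: one computes $\mathrm{List}(W)$, and the other tests whether a codeword is active.

**Lemma 2.** The family (2) has a monotone $(1,r/q)$-balanced CRS. Membership and exact linear optimization take polynomial time.

*Proof:* The CRS keeps the sampled items that lie in $r$ uniformly random rows.

Decoys are recognized by counting rows and, for each direction, columns. Any other member $S$ of (2) is thin and has more than $r$ items. So it suffices to look for an active codeword containing $S$ in $\mathrm{List}(S)$.

For linear optimization, downward closure lets us assume nonnegative profits. A best decoy is found by sorting the rows, and the columns of each direction. Now sort the items by decreasing profit and let $W$ be the longest thin prefix. Since $I$ is not thin, some row $i^*$ has $qp^{m-1}\ge q$ items in $W$.

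Let $O$ be a codeword outside $\mathrm{List}(W)$. Row $i^*$ and the rows meeting $O\cap W$ form a decoy. This decoy contains $O\cap W$ and at least $q-|O\cap W|=|O\setminus W|$ other items of $W$, so its profit is at least that of $O$. Hence the optimum is attained by a decoy or by an active codeword in $\mathrm{List}(W)$. $\Box$

### 3.2 Solver Design and Analysis

The next lemma is the main step. If a greedy search finds no good decoy, then the objective is bounded by an affine function with small coefficients. The search uses a density threshold, as in Badanidiyuru and Vondrák (2014).

**Lemma 3.** Given $g$ and $w$ as in Definition 1, a number $\lambda>0$ and a direction, a polynomial-time procedure reaches one of two outcomes.

(a) It finds a decoy $S$ with $w(S)\le1$ and $g(S)\ge\lambda/3$.

(b) It finds numbers $a(i,\Lambda)\in[0,\lambda/r]$, for all rows $i$ and all lines $\Lambda$ of this direction, with $\sum_i a(i,\Lambda)\le\lambda$ for each $\Lambda$. Writing $\Lambda_x$ for the line of this direction through $x$, every $S\subseteq I$ with $w(S)\le1$ satisfies
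$$g(S)\le4\lambda+\sum_{(i,x)\in S}a(i,\Lambda_x).\tag{3}$$
If such an $S$ is covered by $r$ rows or by $d$ columns of this direction, then $g(S)\le3\lambda$.

*Proof:* Ignore items of weight greater than 1. Define the *extension* of a set $R$ in a row or column as follows. Start with $Y=\emptyset$ and, as long as possible, add to $Y$ an item $e$ of that row or column with $g(e\mid R\cup Y)>\lambda w(e)$. The *gain* of the extension is $g(Y\mid R)$.

*First stage.* Start with $R=\emptyset$. While $g(R)<\lambda$, add to $R$ a row extension of gain at least $\lambda/r$ or a column extension of gain at least $\lambda/d$. Stop if there is none.

Suppose that $g(R)$ reaches $\lambda$. Then at most $r$ row extensions and at most $d$ column extensions were added. In order of insertion, let $R'$ be the longest prefix with $g(R')<\lambda$, and let $e$ be the next item. The threshold rule gives $\lambda w(R')\le g(R')$, so $w(R')\le1$. Split $R'\cup\{e\}$ into the items of $R'$ from row extensions, the items of $R'$ from column extensions, and $\{e\}$. These are three decoys of weight at most 1, and one has value at least $\lambda/3$. This is outcome (a).

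Otherwise the stage ends at a set $R_0$ with $g(R_0)<\lambda$. Let $Y_i$ and $Z_\Lambda$ be its row and column extensions. Then
$$g(Y_i\mid R_0)<\lambda/r,\qquad g(Z_\Lambda\mid R_0)<\lambda/d,\tag{4}$$
and every item $e$ in row $i$ and column $\Lambda$ satisfies
$$g(e\mid R_0\cup Y_i)\le\lambda w(e),\qquad g(e\mid R_0\cup Z_\Lambda)\le\lambda w(e).\tag{5}$$
Suppose that $w(S)\le1$ and $S$ is covered by $r$ rows or $d$ columns. Adding their extensions to $R_0$ gains at most $\lambda$ by (4). Adding $S$ afterwards gains at most $\lambda$ by (5). Thus $g(S)\le3\lambda$.

*Second stage.* Keep the sets $Y_i$ and $Z_\Lambda$ fixed. For $R\supseteq R_0$, define
$$a_R(i,\Lambda)=g(Y_i\mid R)-g(Y_i\mid R\cup Z_\Lambda)\in[0,\lambda/r].$$
Start with $R=R_0$. While some $\Lambda$ has $\sum_i a_R(i,\Lambda)>\lambda$, add $Z_\Lambda$ to $R$. Each step lowers the nonnegative potential $\sum_i g(Y_i\mid R)$ by more than $\lambda$. The potential starts at no more than $q\lambda/r\le d\lambda$, so there are at most $d$ steps. By (4), the final set has $g(R)\le2\lambda$. Put $a=a_R$.

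For $e$ in row $i$ and column $\Lambda$, submodularity and monotonicity give
$$g(Y_i\mid R\cup\{e\})\ge g(Y_i\mid R\cup Z_\Lambda\cup\{e\})\ge g(Y_i\mid R\cup Z_\Lambda)-g(e\mid R\cup Z_\Lambda).$$
Therefore
$$\begin{aligned}
g(e\mid R)&=g(e\mid R\cup Y_i)+g(Y_i\mid R)-g(Y_i\mid R\cup\{e\})\\
&\le g(e\mid R\cup Y_i)+g(e\mid R\cup Z_\Lambda)+a(i,\Lambda).
\end{aligned}\tag{6}$$
By (5), this is at most $2\lambda w(e)+a(i,\Lambda)$. Now (3) follows from $g(S)\le g(R)+\sum_{e\in S}g(e\mid R)$. $\Box$

Inequality (6) is the submodular form of the standard entropy inequality $H(X)\le H(X\mid Y)+H(X\mid Z)+I(Y;Z)$ from the study of common information (see Hammer et al. 2000). We next average (3) over all directions, using the familiar fact that lines sample points well.

**Lemma 4.** Suppose that outcome (b) occurs in every direction. Then one can compute in polynomial time a thin set $W$ with the following property. If $S$ is a subset of a codeword outside $\mathrm{List}(W)$ and $w(S)\le1$, then $g(S)\le7\lambda$.

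*Proof:* The numbers $a(i,\Lambda)$ are now defined for all lines. Let $\bar a(i,x)$ be their average over the lines through $x$, and let $b_i$ be their average over all lines. Then $\sum_i b_i\le\lambda$, and averaging (3) gives $g(S)\le4\lambda+\bar a(S)$ whenever $w(S)\le1$. Define
$$W=\{(i,x):\bar a(i,x)>b_i+\lambda/q\}.$$

We show that $W$ is thin. Fix $i$, and let $\delta$ be the density of $W_i=\{x:(i,x)\in W\}$ in $\mathbb F_p^m$. For a uniformly random line $\Lambda$, put $X=|\Lambda\cap W_i|$. Every two points lie on exactly one line, so $\mathbb EX=\delta p$ and $\mathbb E[X(X-1)]\le\delta^2p^2$. Hence $X/p$ has variance at most $\delta/p$. By the Cauchy–Schwarz inequality,
$$\frac{\delta\lambda}{q}\le\mathbb E_x\big[\mathbf 1_{W_i}(x)\,(\bar a(i,x)-b_i)\big]=\mathbb E_\Lambda\big[(X/p-\delta)\,a(i,\Lambda)\big]\le\sqrt{\frac\delta p}\cdot\frac\lambda r .$$
Thus $\delta\le q^2/(r^2p)\le q/p$.

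A codeword $O\notin\mathrm{List}(W)$ has one item per row and fewer than $r$ items in $W$. So
$$\bar a(O)\le\sum_i(b_i+\lambda/q)+r\cdot\lambda/r\le3\lambda .$$
Since $\bar a\ge0$, the lemma follows. $\Box$

**Lemma 5.** The family (2) has a polynomial-time $\frac1{22}$-solver.

*Proof:* Let $V$ be the optimum and $V_1$ the largest value of a single item of weight at most 1. Then $V_1\le V\le nV_1$, and we may assume $V_1>0$. Try $\lambda=\frac{3V_1}{22}(\frac{22}{21})^t$ for $0\le t\le\lceil\log_{22/21}n\rceil$.

For each $\lambda$, apply Lemma 3 in every direction and record any decoy found. If none is found, compute $W$ from Lemma 4. On each active codeword in $\mathrm{List}(W)$, run the $(1-1/e)$-approximation of Sviridenko (2004) for monotone submodular maximization under one knapsack constraint, and record the result. Return the best recorded set.

One trial has $3V/22\le\lambda<V/7$. If it finds a decoy, that decoy has value at least $V/22$. Otherwise, an optimal set is not a decoy by Lemma 3, so it lies in an active codeword. By Lemma 4 this codeword is listed, and we obtain at least $(1-1/e)V$. $\Box$

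## 4. Lower Bounds under State-Dependent Costs

### 4.1 Instance Design

Let $B=2$ and $C=2^q$. Each item is in state 2 with probability $q^{-2}$. An item $e$ in row $i$ has costs
$$c_e(1)=2^{i-1},\qquad c_e(2)=C-2^{i-1}+1 .$$
Thus $c_e(1)<c_e(2)$ and $D_e=2^{i-1}-1$.

For $x\in\mathbb F_p^m$, let $\nu(x)$ be the vector of values at $x$ of all monomials of degree at most $\Delta$. Let $\rho(S)$ be the rank of $\{\nu(x):(i,x)\in S\}$. The utility is $f(u)=\rho(\{e:u(e)>0\})$. It is monotone and lattice submodular, and $\overline f=\rho$ is computed by Gaussian elimination.

**Lemma 6.** With the outer constraint (2), this instance has the following properties.

(i) A feasible policy always has utility at most $q$. It has utility at most $r$ whenever its selected set is a decoy.

(ii) If some active codeword has rank $q$, then $\mathrm{OPT}\ge q-1$.

(iii) A uniformly random transversal has rank $q$ with probability at least $1-q\Delta/p$.

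*Proof:* (i) Selecting an item of row $i$ costs more than the deadline of that row. So a feasible policy selects at most one item per row. This gives the bound $q$, and the bound $r$ for sets covered by $r$ rows. Along a line, $\nu(x+sv)$ is a vector polynomial in $s$ of degree at most $\Delta$, so a column has rank at most $\Delta+1$. Hence $d$ columns have rank at most $(\Delta+1)d\le r$.

(ii) Select the items of the codeword in row order, and stop if state 2 occurs. On reaching row $i$, the cost spent is $2^{i-1}-1$, so the policy is feasible. It selects all $q$ items with probability at least $1-1/q$.

(iii) There are at least $q$ monomials. So, given fewer than $q$ points, some nonzero polynomial of degree at most $\Delta$ vanishes on all of them. By the Schwartz–Zippel lemma, it vanishes at the next random point with probability at most $\Delta/p$. If it does not vanish there, the rank increases. $\Box$

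### 4.2 A Query Lower Bound

Let $q$ be sufficiently large, and let $r$ be a multiple of 4 with $2\sqrt q\le r<q$. Set $d=r/4$, $\Delta=3$ and $m=\lceil(6q)^{1/3}\rceil$, and let $p\ge q^4$ be any prime power. Then (1) holds.

**Lemma 7.** There is a recoverable code with at least $p^{r/2}/2$ distinct codewords, all of rank $q$.

*Proof:* Draw $N=p^{r/2}$ independent uniform transversals. For a fixed thin $W$, each of them is listed with probability at most
$$\binom qr(q/p)^r\le(q^2/p)^r\le1/N .$$
So at least $n$ of them are listed with probability at most $\binom NnN^{-n}\le1/n!$. By a union bound over $W$, recoverability fails with probability at most $2^n/n!$.

Some two transversals coincide with probability at most $N^2p^{-mq}\le p^{-q}$. By Lemma 6(iii) and Markov's inequality, more than half have rank below $q$ with probability at most $6q/p$. These three probabilities sum to less than 1. Take an outcome that avoids all three events, and delete the transversals of rank below $q$. $\Box$

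Fix this code. For a codeword $O$, let $\mathcal I_O$ be the family (2) in which only $O$ is active. An algorithm knows the code and the instance, and learns about $O$ through membership queries. It may make them before or during the selection, and it must be feasible for every $O$.

**Lemma 8.** If a randomized algorithm makes at most $T$ queries, then for some $O$ its expected utility is at most $r+2qn(T+1)p^{-r/2}$.

*Proof:* Fix the coins of the algorithm and the realization. Consider the reference run in which a query is answered "yes" exactly when it is a decoy, cut off if it attempts more than $T$ queries. Call a codeword *exposed* if it contains a non-decoy set that is either a query of this run or its selected set.

A non-decoy subset of a transversal is thin and has more than $r$ items, so it lies in at most $n$ codewords. Hence at most $(T+1)n$ codewords are exposed.

If $O$ is not exposed, the run on $\mathcal I_O$ coincides with the reference run, and feasibility forces the selected set to be a decoy. By Lemma 6(i), the utility is then at most $r$, and otherwise it is at most $q$. Average over a uniform $O$, the coins and the realization. $\Box$

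We can now state the first main theorem.

**Theorem 1.** Let $q$ be sufficiently large, let $r$ be a multiple of 4 with $2\sqrt q\le r<q$, and put $C=2^q$ and $\gamma=r/q$. For infinitely many $n$, there are a two-state instance with budget $C$ and a class of outer constraints on its $n$ items with these properties.

1. The class is query-tractable, with a polynomial bound independent of $q$ and $r$. Every member has a monotone $(1,\gamma)$-balanced CRS.
2. Every randomized algorithm making at most $n^{q^{1/6}/3}$ membership queries has, on some member, approximation ratio at most
$$\frac{r+1}{q-1}=(1+o(1))\,\gamma ,$$
where $o(1)$ refers to $q\to\infty$.

In particular, no algorithm making $\mathrm{poly}(n,C)$ queries guarantees more than $(2+o(1))/\sqrt{\log C}$ on these classes.

*Proof:* Use the class $\{\mathcal I_O\}$. Computing $\mathrm{List}(W)$ requires no queries. A codeword meets $q>r$ rows and has rank $q>(\Delta+1)d$, so it is not a decoy. One membership query therefore tests whether it is active. Lemmas 2 and 5 give the first claim.

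For large $q$ we have $n\le p^{m+1}$ and $m+1\le2q^{1/3}$. Hence $p^{r/2}\ge p^{\sqrt q}\ge n^{q^{1/6}/2}$. If $T\le n^{q^{1/6}/3}$, the bound of Lemma 8 is at most $r+1$, while $\mathrm{OPT}\ge q-1$ by Lemma 6(ii). This gives the second claim.

Finally, take the smallest admissible $r$ and take $p\ge C$. For any fixed $c$ and large $q$, we have $(nC)^c\le n^{2c}\le n^{q^{1/6}/3}$. $\Box$

### 4.3 A Computational Lower Bound

We now let a formula decide which codewords are active. This requires a code whose lists can be computed efficiently. We concatenate a code of Parvaresh and Vardy (2005) with random tables, and decode by the interpolation argument of Guruswami et al. (2009).

Fix $\epsilon>0$, and set $m=\max\{4,\lceil2/\epsilon\rceil\}$ and $t=2m(4m+1)$. For a sufficiently large power of two $z$, put
$$\ell=z^m,\quad q=\ell^2,\quad p=q^4,\quad\Delta=mz^2,\quad K=z^3,\quad d=\ell,\quad r=2K\ell .$$
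Then (1) holds, since $\binom{m+\Delta}{m}\ge(\Delta/m)^m=q$. Also $n=z^t$ and $r=2q^{1/2+3/(2m)}$.

Split the rows into $\ell$ blocks of $\ell$ rows, indexed by $y\in\mathbb F_\ell$. Let $\Sigma=\mathbb F_\ell^t$. A *table* for block $y$ assigns to each symbol $\sigma\in\Sigma$ a set $\Gamma_y(\sigma)$ with one item in each row of the block. Given a thin $W$, call $\sigma$ *heavy* in block $y$ if $|\Gamma_y(\sigma)\cap W|\ge K$. The tables are *good* if, for every thin $W$, every block has fewer than $n/\ell$ heavy symbols.

Let $M\in\mathbb F_\ell[X]$ be irreducible of degree $z$. Identify an assignment to $z$ Boolean variables with the polynomial $P\in\mathbb F_\ell[X]$ of degree less than $z$ that has these coefficients. Put $P_j=P^{z^j}\bmod M$. The codeword of $P$ is
$$O_P=\bigcup_{y\in\mathbb F_\ell}\Gamma_y\big(P_0(y),\dots,P_{t-1}(y)\big).$$

We use two standard facts about finite fields of characteristic 2. An irreducible polynomial of a given degree can be constructed (Shoup 1990), and all roots of a univariate polynomial can be found (Berlekamp 1970), deterministically in time polynomial in the degree and the logarithm of the field size.

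**Lemma 9.** Tables with independent uniform entries are good with probability $1-o(1)$ as $z\to\infty$. For good tables, the code is recoverable and $\mathrm{List}(W)$ can be computed in time polynomial in $z$.

*Proof:* Fix a block and a thin subset of its $n/\ell$ items. Each symbol is heavy independently with probability at most $(\ell q/p)^K\le\ell^{-t}=1/|\Sigma|$. So at least $n/\ell$ symbols are heavy with probability at most $1/(n/\ell)!$. A union bound over at most $\ell\,2^{n/\ell}$ choices proves the first claim.

Now let the tables be good and let $W$ be thin. By enumeration, find the set $H$ of symbols that are heavy in some block. Since $|H|<n=z^t$, linear algebra gives a nonzero $Q\in\mathbb F_\ell[X_0,\dots,X_{t-1}]$ that vanishes on $H$ and has degree less than $z$ in each variable.

Suppose that $|O_P\cap W|\ge2K\ell$. The blocks in which the symbol of $P$ is not heavy contribute fewer than $K\ell$ items. Each other block contributes at most $\ell$, so there are more than $K$ other blocks. Thus $Q(P_0(X),\dots,P_{t-1}(X))$ has more than $K$ roots. Its degree is less than $tz^2\le K$, so it is zero. Reducing modulo $M$ shows that $P$, as an element of the field $\mathbb F_\ell[X]/(M)$, is a root of
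$$Q^*(Z)=Q(Z,Z^z,\dots,Z^{z^{t-1}}).$$
Distinct monomials of $Q$ give distinct powers of $Z$. So $Q^*$ is nonzero and has degree less than $n$. We find its roots and keep those that are assignments with $|O_P\cap W|\ge r$. $\Box$

**Theorem 2.** For every $\epsilon>0$ there is a tractable class of outer constraints with the following property. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm attains the ratio $(\log C)^{-1/2+\epsilon}$ on this class. This holds with two states and a utility that is the rank function of an explicitly given linear matroid.

*Proof:* A member of the class is described by $z$, $M$, good tables, and a Boolean formula of size at most $z$ over $z$ variables. It is the family (2) in which $O_P$ is active exactly when $P$ satisfies the formula. The description has size polynomial in $z$, and Lemmas 2, 5 and 9 show that the class is tractable.

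Suppose that an algorithm attains the stated ratio. Given a formula, choose $z$, draw random tables, and build the instance of Section 4.1. Simulate the algorithm on random states, stopping it at its time bound. Apply the decoder of Lemma 9 to the selected set, rejecting if any step fails. Accept only if the decoder produces a satisfying assignment. An unsatisfiable formula is never accepted.

Suppose instead that $P$ is a fixed satisfying assignment. Then $O_P$ is a uniformly random transversal. By Lemmas 6(iii) and 9, with probability $1-o(1)$ the tables are good and $O_P$ has rank $q$. In that case the expected utility is at least
$$q^{-1/2+\epsilon}(q-1)\ge r+1$$
for large $z$, because $3/(2m)<\epsilon$. By Lemma 6(i), the selected set is not a decoy with probability at least $1/q$. It then consists of more than $r$ items of an active codeword, and we accept. Repeating the experiment $O(q)$ times puts satisfiability in RP. $\Box$

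## 5. A Matching Algorithm

We return to an arbitrary instance and assume an $\alpha$-solver for its outer constraint. Write $g=\overline f$.

### 5.1 Levels and Rounding

The *level* of an item $e$ is the least integer $j\ge0$ with $D_e<2^j$. There are $L=\lfloor\log C\rfloor+2$ possible levels, and $I_j$ denotes the items of level $j$. Define
$$\mu_j(e)=\begin{cases}\mathbb E\big[\min\{c_e(\Phi(e))/2^j,\,1\}\big]&\text{if }e\text{ has level at most }j,\\0&\text{otherwise,}\end{cases}\qquad w(e)=\frac1L\sum_{j=0}^{L-1}\mu_j(e).$$
All these weights lie in $[0,1]$.

For $S\in\mathcal I^{out}$ and $\eta\in[0,1]$, define the policy $\pi(S,\eta)$ as follows. It draws $A\subseteq S$ by keeping each item independently with probability $\eta$. It then scans $A$ in a fixed order of nondecreasing level, and selects $e$ whenever the cost spent is at most $D_e$. This policy is feasible. Its analysis follows the CRS argument of Fukunaga et al. (2019) and Tang (2021).

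**Lemma 10.** If $\eta\mu_j(S)\le1/4$ for every level $j$ that meets $S$, then $f_{avg}(\pi(S,\eta))\ge\frac12\mathbb E[g(A)]$.

*Proof:* Let $v=\Phi_A$, and put $c_e(0)=0$. Fix $e\in S$, of level $j$, and let $v_{<e}$ be the restriction of $v$ to the items before $e$. Let $\mathcal E_e$ be the event
$$\sum_{e'<e}c_{e'}(v(e'))<2^{j-1}.$$
If it fails, then $\sum_{e'<e}\min\{c_{e'}(v(e'))/2^j,1\}\ge1/2$. This sum has mean at most $\eta\mu_j(S)\le1/4$, so $\Pr[\mathcal E_e]\ge1/2$.

If $\mathcal E_e$ holds, the cost spent before $e$ is at most $D_e$. For $j=0$ this uses that costs are integers. By lattice submodularity, the policy then gains at least
$$\delta_e=f(v_{<e}\vee v(e)\mathbf 1_e)-f(v_{<e})$$
from $e$. Given $v(e)$, both $\delta_e$ and the indicator of $\mathcal E_e$ are nonincreasing functions of the independent coordinates of $v_{<e}$. The FKG inequality gives $\mathbb E[\mathbf 1_{\mathcal E_e}\delta_e]\ge\frac12\mathbb E[\delta_e]$. Sum over $e\in S$. $\Box$

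### 5.2 Algorithm Design

One knapsack constraint can control only the average of the $L$ loads $\mu_j(S)$. We therefore modify the objective so that a good solution must spread its value over $k=\lceil\sqrt L\,\rceil$ groups of levels. Few of these groups can be badly overloaded.

Let $V_1=\max_e g(\{e\})$, so that $V_1\le\mathrm{OPT}\le nV_1$. We may assume $V_1>0$. The algorithm has three steps.

1. For each level $j$, run the solver with objective $g(\cdot\cap I_j)$ and weights $\mu_j$. Intersect its output with $I_j$ to obtain $S$. Record the policy $\pi(S,1/4)$ with *score* $g(S)/8$.

2. Assign each level independently and uniformly to one of $k$ groups. Let $G_1,\dots,G_k$ be the corresponding sets of items, and put $\eta=\alpha/(16k)$. For each $\tau=2^sV_1/(20k)$ with $s=0,\dots,\lfloor\log n\rfloor$, do the following.

   (a) Run the solver with weights $w$ and the monotone submodular objective
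   $$h(S)=\sum_{b=1}^k\min\{\tau,\ g(S\cap G_b)\}.$$

   (b) From its output $S$, delete every group that contains a level $j$ with $\mu_j(S)>4k/\alpha$. Call the result $S'$.

   (c) Record the policy $\pi(S',\eta)$ with score $\eta\,h(S')/3$.

3. Run the recorded policy with the highest score.

### 5.3 Performance Analysis

We first check that the scores are valid lower bounds. We then show that either one level is valuable by itself, or a single feasible set spreads its value over many levels.

**Lemma 11.** The expected utility of every recorded policy is at least its score.

*Proof:* Lemma 10 applies to every recorded policy. We use the standard fact that sampling a set at rate $\eta$ retains, in expectation, at least an $\eta$ fraction of its submodular value. This settles Step 1.

For Step 2, let $A_b=A\cap(G_1\cup\dots\cup G_b)$. The same fact, applied to $g(\cdot\mid A_{b-1})$, gives
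$$\mathbb E[g(A_b)-g(A_{b-1})]\ge\eta\,\mathbb E[g(S'\cap G_b\mid A_{b-1})]\ge\eta\big(g(S'\cap G_b)-\mathbb E[g(A)]\big).$$
Summing over $b$ yields $(1+\eta k)\,\mathbb E[g(A)]\ge\eta\,h(S')$. Since $2(1+\eta k)\le3$, the claim follows. $\Box$

Let $U$ be the largest optimum among the problems of Step 1:
$$U=\max_j\ \max\{g(S):S\in\mathcal I^{out},\ S\subseteq I_j,\ \mu_j(S)\le1\}.$$
We will use a simple packing fact. A set with item weights in $[0,1]$ and total weight $x$ splits into at most $2x+1$ parts of weight at most 1. To see this, start from singletons and merge parts until at most one has weight at most $1/2$.

**Lemma 12.** Condition on any history of a feasible policy, and let $S$ be the set it selects afterwards. For every $j$, we have $\mathbb E[\mu_j(S)]\le2$ and $\mathbb E[g(S\cap I_j)]\le5U$.

*Proof:* Consider the items of $S$ of level at most $j$. When the last of them is selected, the cost spent is less than $2^j$. So the sum of $\min\{c_e(\Phi(e))/2^j,1\}$ over these items is at most 2. The state of an item is independent of the decision to select it, so taking expectations gives the first bound. The packing fact and subadditivity give $g(S\cap I_j)\le(2\mu_j(S)+1)U$, which implies the second. $\Box$

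**Lemma 13.** Let $\tau\ge5U$. There are a set $T\in\mathcal I^{out}$ with $w(T)\le1$ and numbers $\theta_j\in[0,\tau]$ with $\sum_j\theta_j\ge\mathrm{OPT}/20$, such that every set $J$ of levels satisfies
$$g\Big(T\cap\bigcup_{j\in J}I_j\Big)\ge\sum_{j\in J}\theta_j .$$

*Proof:* Let $S^*$ be the set selected by an optimal deterministic policy. For $e\in S^*$, let $y(e)$ be its marginal $g$-value with respect to the items selected before it. Submodularity gives $y(S)\le g(S)$ for all $S\subseteq S^*$. Put $X_j=y(S^*\cap I_j)$. By Lemma 1,
$$\sum_j\mathbb E[X_j]=\mathbb E[g(S^*)]\ge\mathrm{OPT}/2 .$$

Fix $j$. Consider the moment just before the selection that first takes the running sum of $y$ on level $j$ above $\tau$. The history determines this moment, because $y(e)$ does not depend on the state of $e$. The moment occurs exactly when $X_j>\tau$. In that case $X_j-\tau$ is at most the $g$-value of the level-$j$ items selected from then on. Lemma 12 therefore gives
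$$\mathbb E[(X_j-\tau)^+]\le5U\Pr[X_j>\tau]\le\mathbb E[\min\{X_j,\tau\}].$$
Hence $\mathbb E[\min\{X_j,\tau\}]\ge\mathbb E[X_j]/2$.

For $S\subseteq S^*$, define the subadditive function $\psi(S)=\sum_j\min\{\tau,y(S\cap I_j)\}$. We have shown that $\mathbb E[\psi(S^*)]\ge\mathrm{OPT}/4$. Split $S^*$ into at most $2w(S^*)+1$ parts of $w$-weight at most 1. By Lemma 12, the expected number of parts is at most 5. So in some realization, some part $T$ has $\psi(T)\ge\mathrm{OPT}/20$. Take $\theta_j=\min\{\tau,y(T\cap I_j)\}$. $\Box$

Lemmas 11 and 13 give the last main theorem.

**Theorem 3.** Given an $\alpha$-solver for $\mathcal I^{out}$, the algorithm makes $O(\log(nC))$ solver calls and otherwise runs in polynomial time. It executes a feasible policy whose expected utility, over the states and the algorithm's coins, is at least
$$\frac{\alpha^2}{5120\,k}\,\mathrm{OPT}=\Omega\Big(\frac{\alpha^2}{\sqrt{\log C}}\Big)\,\mathrm{OPT}.$$

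*Proof:* One value tried in Step 2 satisfies $\mathrm{OPT}/(40k)<\tau\le\mathrm{OPT}/(20k)$. By Lemma 11, it suffices to show that the highest score has expectation at least $\alpha^2\tau/128$.

If $U>\tau/5$, Step 1 records a score of at least $\alpha\tau/40$, which is enough.

Otherwise, take $T$ and $\theta_j$ from Lemma 13, so that $\sum_j\theta_j\ge k\tau$. If $J$ is the random set of levels in group $b$, then
$$\min\{1,\ g(T\cap G_b)/\tau\}\ge1-\prod_{j\in J}(1-\theta_j/\tau).$$
The right side has expectation $1-\prod_j(1-\theta_j/(k\tau))\ge1-1/e$. Hence $\mathbb E[h(T)]\ge(1-1/e)k\tau$, and the solver returns a set $S$ with $h(S)\ge\alpha h(T)$.

Since $\sum_j\mu_j(S)=L\,w(S)\le k^2$, at most $\alpha k/4$ groups are deleted. Each contributes at most $\tau$ to $h$. Therefore
$$\mathbb E[h(S')]\ge\Big(1-\frac1e-\frac14\Big)\alpha k\tau\ge\frac38\,\alpha k\tau .$$
The expected score is at least $\frac{\alpha}{48k}\cdot\frac38\alpha k\tau=\alpha^2\tau/128$. $\Box$

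### 5.4 Discussion on $\gamma$ and $C$

On the classes of Theorem 1, Tang's ratio of about $0.11\gamma$ can be improved by at most an absolute constant factor, even though the fixed-cost ratio stays at least $1/22$ as $\gamma\to0$. Theorems 1 and 3 together show that the worst-case price of state-dependent costs is $\Theta(\sqrt{\log C})$ for algorithms making polynomially or pseudo-polynomially many queries. Theorem 2 shows that the exponent $1/2$ is also optimal for polynomial time, unless $\mathrm{NP}=\mathrm{RP}$.

The lower bounds use the requirement that the budget hold in every realization, and we make no claim for models that permit overflow. They also leave open the best dependence on $\alpha$ and the best constant for a matroid outer constraint.
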